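# Two mixing thresholds in the maximum-average submatrix problem for submatrices of size $N^{o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs sampling of the $k\times k$ submatrices of an $N\times N$ matrix with i.i.d. Gaussian entries, at a fixed rescaled inverse temperature $b$, when $k\to\infty$ and $k=N^{o(1)}$. The main dynamics is the Large Average Submatrix algorithm run at positive temperature, which resamples rows and columns in turn. We prove that it has two sharp thresholds. From the worst initial condition it mixes in $\log_2\log k+O(1)$ steps if $b<2-\sqrt2$, and needs $e^{\Omega(k\log N)}$ steps if $b>2-\sqrt2$. Glauber dynamics slows down at the same point. From an initial condition fixed independently of the matrix, the alternating chain mixes in $2/(2-b^2)$ steps, up to rounding, for every $b<\sqrt2$, and needs more than $N^c$ steps for $b>\sqrt2$. The second threshold is the freezing transition predicted by the replica method. The first lies inside the replica symmetric phase and is caused by optimal submatrices acting as traps.

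---

The maximum-average submatrix (MAS) problem asks for the $k\times k$ submatrix of an $N\times N$ matrix $J$ whose entries have the largest mean. A standard heuristic is the Large Average Submatrix ($\mathcal{LAS}$) algorithm [1], which alternately picks the best $k$ columns for the current rows and the best $k$ rows for the current columns.

Erba, Krzakala, Pérez and Zdeborová [2] computed the equilibrium phase diagram of this problem for Gaussian $J$. For $1\ll k\ll N$ they found a replica symmetric (RS) phase at rescaled inverse temperatures $b<\sqrt2$, followed by a frozen phase with one-step replica symmetry breaking. They call the transition dynamic, and observe that it occurs at the submatrix average reached by $\mathcal{LAS}$. No Markov chain enters their computation. Yet $\mathcal{LAS}$ is the zero-temperature limit of an alternating Gibbs sampler for the same measure. What does $\mathcal{LAS}$ do when it is heated, and is $\sqrt2$ the point where it stops equilibrating?

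We answer this for square submatrices with $k\to\infty$ and $k=N^{o(1)}$. From a start that does not depend on $J$, the threshold is indeed $\sqrt2$. From the worst start there is a different threshold, $2-\sqrt2\approx0.586$, which Glauber dynamics shares. Below each threshold we determine the mixing time of the alternating chain up to an additive constant.

We now recall the closest earlier results. In units of $\sqrt{\log N/k}$, and in various ranges of small $k$, the largest average is $2$ [3], $\mathcal{LAS}$ reaches $\sqrt2$ [3,4], and online algorithms reach exactly $4\sqrt2/3$ [4,5]. Reference [6] extends the replica analysis to tensors and studies Franz–Parisi potentials. We know of no earlier bounds on mixing times for the MAS problem.

For $p$-spin glasses, Barrat, Burioni and Mézard [7] predicted that rare deep states trap the dynamics above the dynamical temperature. Such trapping was proved by Ben Arous and Jagannath [8] for spherical spins, and by Kouraich and Warzel [9] for Ising spins and large $p$. These results bound the worst-case threshold from one side, and [9] lists its location as open. In the zero-field Sherrington–Kirkpatrick model, by contrast, a spectral gap holds in the whole high-temperature phase [10]. A mixing transition for alternating Gibbs sampling in a bipartite model without disorder was found in [11]. Here both thresholds of a disordered model are located exactly, and they differ.

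## I. The model

Let $J$ be an $N\times N$ matrix of i.i.d. standard Gaussians. Throughout the paper,
$$k\to\infty,\qquad \log k=o(\log N),\qquad L=\log N,\qquad \ell=kL,\qquad M=\binom Nk .$$
A *line* is a row or a column. The rows and the columns form the two *sides*, and a *$k$-set* is a set of $k$ lines on one side. For sets $A,B$ on opposite sides, $J(A,B)$ is the sum of the entries where they cross.

A submatrix $\sigma=(I,I')$ has rescaled average $a(\sigma)=J(I,I')/(k\sqrt\ell)$, so its mean entry is $a(\sigma)\sqrt{L/k}$. For fixed $b>0$ the Gibbs measure is
$$\pi(\sigma)=\frac{e^{\theta J(I,I')}}{Z}=\frac{e^{b\ell a(\sigma)}}{Z},\qquad \theta=b\sqrt{L/k}.$$
This is the square MAS model of [2], and $b$ is the parameter used there up to a factor $1+o(1)$. We consider two dynamics.

- **Thermal $\mathcal{LAS}$.** Given a $k$-set $S_t$, draw a $k$-set $S_{t+1}$ on the other side from
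$$P(S,S')=e^{\theta J(S,S')}/Z(S),\qquad Z(S)=\sum_{S'}e^{\theta J(S,S')}.$$
At $b=\infty$ this is $\mathcal{LAS}$.
- **Glauber dynamics.** Remove one of the $2k$ selected lines uniformly at random. Redraw it on the same side from its conditional law under $\pi$.

For thermal $\mathcal{LAS}$, let $d_t(S_0)$ be the total variation distance, given $J$ and $S_0$, between the law of $S_t$ and the marginal of $\pi$ on that side. It equals the distance between the law of the submatrix $(S_t,S_{t+1})$ and $\pi$, and it is nonincreasing in $t$.

For either chain, $t_{\rm mix}$ is the first time at which the distance to equilibrium is at most $1/4$ from every start. The relaxation time $t_{\rm rel}$ is the inverse spectral gap. "With high probability" (w.h.p.) refers to $J$.

## II. Analysis of a single step

This section explains where the thresholds come from. All proofs are in the Supplemental Materials (SM).

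Define the *field* of a set $A$ on a line $v$ of the other side by
$$h_v(A)=J(v,A)/\sqrt\ell .$$
In a step from $S$, the line $v$ has weight $N^{bh_v(S)}$. For fixed $S$ the fields are independent $\mathcal N(0,1/L)$ variables, and the expected total weight is
$$N^{1+b^2/2}=N^{b\tau},\qquad \tau=\frac1b+\frac b2 .$$
Up to sign, $\tau$ is the magnetic field of the RS solution in [2].

For $b<\sqrt2$ this weight is spread over many lines with field close to $b$. A line with field above $\tau$ outweighs all of them, so the chain keeps selecting it. The lines of a typical equilibrium submatrix have field $b$, and $b$ reaches $\tau$ at $b=\sqrt2$. The lines of an optimal submatrix have field $2$, and $\tau$ falls below $2$ already at $b=2-\sqrt2$.

The main work is to show that nothing else slows the chain. We first prove that for $b<2-\sqrt2$ the fraction $x$ of lines held by large fields obeys $x\mapsto x^2/(x+\nu)$, as an upper bound with a constant $\nu>0$, from every start. We then cap the weights. The capped transition probabilities are Lipschitz functions of $J$ with a polynomially small constant, so an estimate for one start holds for all starts at once.

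## III. The dynamical phase diagram

**Theorem 1 (worst start).** Let $k\to\infty$ with $k=N^{o(1)}$.

(i) If $b<2-\sqrt2$, there are constants $K,c>0$ such that w.h.p.
$$\max_{S_0}d_t(S_0)\ \begin{cases}\ge1-N^{-c}&\text{for }t\le\log_2\log k-K,\\ \le N^{-c}&\text{for }t\ge\log_2\log k+K.\end{cases}$$
Moreover, w.h.p. Glauber dynamics has $t_{\rm rel}=(2+o(1))k$ and $t_{\rm mix}=O(k^2\log N)$.

(ii) If $b>2-\sqrt2$, then w.h.p. both chains have $t_{\rm mix}\ge e^{(\Gamma-o(1))k\log N}$, where
$$\Gamma=\frac{(\kappa-1)^2}{\kappa}>0,\qquad \kappa=2\beta-\frac{\beta^2}2,\qquad\beta=\min(b,2).$$

**Theorem 2 (fixed start and equilibrium start).** Let $k\to\infty$ with $k=N^{o(1)}$, and let $S_0$ be a deterministic $k$-set.

(i) If $b<\sqrt2$ and $t$ is a fixed integer, then in probability
$$d_t(S_0)\to1\ \text{ if }t<\frac2{2-b^2},\qquad d_t(S_0)\to0\ \text{ if }t>\frac2{2-b^2}.$$

(ii) If $b>\sqrt2$, there is $c>0$ such that $d_{\lfloor N^c\rfloor}(S_0)\to1$ in probability. Moreover, for every $\eta>0$ there is $c'>0$ such that the following holds w.h.p. Either chain, started from $\pi$, keeps at least $(1-\eta)k$ of its initial rows and of its initial columns for $e^{c'k\log N}$ steps, with probability $1-o(1)$.

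The two theorems describe three phases.

*Rapid phase —* For $b<2-\sqrt2$ every start is forgotten quickly. The relaxation time of Glauber dynamics is asymptotically the same as at infinite temperature. The $\log_2\log k$ steps come from cascades of shrinking sets of lines, each of which forces the next to be selected.

*Trap phase —* For $2-\sqrt2<b<\sqrt2$, near-optimal submatrices hold both chains for an exponential time. They do not affect thermal $\mathcal{LAS}$ from a fixed start. Each step produces entropy $(1-b^2/2)\ell$, and equilibrium is reached once the total exceeds $\log M\sim\ell$. This is a cutoff at the entropic time, as in [12]. The number of steps diverges like $(\sqrt2-b)^{-1}$ at the end of the phase.

*Frozen phase —* For $b>\sqrt2$, typical equilibrium submatrices are themselves traps. Thermal $\mathcal{LAS}$ does not reach equilibrium from a fixed start within $N^c$ steps.

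## IV. Conclusions

For $k\to\infty$ with $k=N^{o(1)}$, the freezing transition of [2] is the exact point where the heated $\mathcal{LAS}$ algorithm stops equilibrating from a fixed start. Worst-case mixing fails earlier, at $b=2-\sqrt2$.

Several questions remain open. We prove only a lower bound on the exponent in Theorem 1(ii), although we expect $\Gamma$ to be exact in the trap phase. We do not treat the two critical points, or Glauber dynamics from a fixed start in the trap phase. The fast-mixing proofs use the bipartite structure and the smallness of $k$, so they cover neither principal submatrices nor $k=mN$.

---

# Supplemental Materials

We take $N$ large. The constant $c>0$ depends only on $b$ and on fixed auxiliary parameters, and may change between occurrences. Fixed powers of $k$, $L$ and $\theta$ are $N^{o(1)}$ and are absorbed into $N^{-c}$.

We write $\mathbb P,\mathbb E$ for the disorder and $\mathbf P,\mathbf E$ for the chain given $J$. Gaussian concentration means that a $C$-Lipschitz function of $J$ deviates from its mean by $s$ with probability at most $2e^{-s^2/2C^2}$.

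## S1. Estimates that hold for all sets

In Sections S1–S4 we assume $b<\sqrt2$, so that $b<\sqrt2<\tau$. Fix $u$ with $\sqrt2<u<\min(\tau,3)$. If $b<2-\sqrt2$, then $\tau>2$ and we also require $u>2$. Put $\gamma=b(\tau-u)>0$.

A line $v$ is *hot* for a $k$-set $S$ if $h_v(S)>u$. Let $X(S)$ be the set of hot lines, and call $S$ *quiet* if $X(S)=\emptyset$. Define the capped weights and their sums by
$$w_v(S)=N^{b\min(h_v(S),u)}\le N^{b\tau-\gamma},\qquad W(S)=\sum_vw_v(S),\qquad W^\circ(S)=\sum_{v\notin X(S)}w_v(S).$$

**Proposition 1.** Fix finitely many real numbers $\rho$, and write $\lambda=\rho\sqrt{L/k}$. W.h.p. the following hold.

(a) For all nonempty $A,B$ on opposite sides,
$$J(A,B)^2\le(2+2L^{-1/2})\,|A||B|(|A|+|B|)\,L.$$

(b) For all $k$-sets $S$, both $W(S)$ and $W^\circ(S)$ equal $(1+O(N^{-c}))N^{b\tau}$.

(c) For all $k$-sets $S$ and all lines $i$ on the side of $S$,
$$\sum_{v\notin X(S)}w_v(S)\,e^{\lambda J(i,v)}\le(1+N^{-c})\,N^{b\tau}\,e^{\lambda\theta\mathbf 1\{i\in S\}+\lambda^2/2}.$$

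Part (b) fails with probability at most $e^{-N^c}$.

*Proof.* By a union bound, (a) fails with probability at most $2\sum_{r,s\ge1}e^{-(r+s)\sqrt L}\to0$.

On (a), all entries are at most $3\sqrt L$ in absolute value. We may therefore insert the indicator of $|J(i,v)|\le3\sqrt L$ in (c), and then $e^{\lambda J(i,v)}\le N^{3|\rho|/\sqrt k}=N^{o(1)}$. Each sum in (b) and (c) now has $N$ independent nonnegative terms, bounded by $N^{b\tau-\gamma+o(1)}$.

By Gaussian tilting, the means in (b) are $(1-O(N^{-(u-b)^2/2}))N^{b\tau}$. The mean in (c) is at most $N^{b\tau}e^{\lambda\theta\mathbf 1\{i\in S\}+\lambda^2/2}$, and the last factor is $N^{\pm o(1)}$.

By Bernstein's inequality, a deviation of $N^{b\tau-\gamma/3}$ has probability at most $\exp(-N^{\gamma/3-o(1)})$. There are only $\exp(N^{o(1)})$ pairs $(S,i)$. ∎

We use (a) in the following form. If $|A|=xk$, and $yk$ lines $v$ satisfy $h_v(A)\ge s>0$, then
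$$y\,s^2\le(2+o(1))\,x(x+y).\tag{S1}$$

**Proposition 2.** Work on the event of Proposition 1. Let $S$ be any $k$-set, draw $S'$ from $P(S,\cdot)$, and put
$$H=S'\cap X(S),\qquad F=S'\setminus H,\qquad x=|H|/k.$$
For each line $i$ on the side of $S$ and each of the fixed $\rho$,
$$\mathbf E\Big[N^{\rho\,(h_i(F)-b(1-x)\mathbf 1\{i\in S\})}\,\Big|\,H\Big]\le2N^{(1-x)\rho^2/2}.\tag{S2}$$
Consequently, for fixed small $\varepsilon>0$ and every quiet $S$,
$$\mathbf P\big(S'\text{ is quiet, and }h_i(S')\ge b-\varepsilon\text{ for all }i\in S\big)\ge1-N^{-c}.\tag{S3}$$

*Proof.* Given $H$, the set $F$ consists of $(1-x)k$ independent draws of non-hot lines from $w_v(S)/W^\circ(S)$, conditioned to be distinct. The conditioning has probability $1-O(k^2N^{-\gamma})$. Since $N^{\rho h_i(F)}=e^{\lambda J(i,F)}$, parts (b) and (c) give (S2).

If $S$ is quiet, then $x=0$ and $F=S'$. Markov's inequality with $\rho=\sqrt2$ shows that some $i\notin S$ is hot for $S'$ with probability at most $2N^{2-\sqrt2u}$. With $\rho=\pm\varepsilon$, it shows that some $i\in S$ has $|h_i(S')-b|>\varepsilon$ with probability at most $4kN^{-\varepsilon^2/2}$. Taking $\varepsilon<u-b$ gives (S3). ∎

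## S2. Mixing from a quiet set

**Proposition 3.** Fix an integer $t>2/(2-b^2)$. W.h.p., both marginals of $\pi$ are within $N^{-c}$ of the uniform law in total variation, and $d_t(S_0)\le N^{-c}$ for all quiet $S_0$.

*Proof.* Define the capped kernel
$$q_S(v)=\frac{w_v(S)}{\max(W(S),N^{b\tau})},\qquad Q(S,S')=k!\prod_{v\in S'}q_S(v).$$
For every $J$, the kernel $Q$ is substochastic, $q_S(v)\le N^{-\gamma}$, and $\sum_{S'\ni v}Q(S,S')\le kq_S(v)$. Put
$$D(S_0)=\sum_{S}\big(M^{-1}-Q^t(S_0,S)\big)_+ ,$$
where $S$ runs over the $k$-sets on the side reached after $t$ steps.

*Step 1: $\mathbb ED(S_0)\le N^{-c}$ for each $S_0$.* We use a truncated second moment, as in submatrix detection [13]. Note that $t\ge2$ and $b^2t/(2(t-1))<1$. Choose $\varepsilon,\delta>0$ with
$$\frac{b^2t}{2(t-1)}+b\varepsilon=1-\delta .$$

Fix an endpoint $S_t$ disjoint from $S_0$. This omits at most a fraction $k^2/N$ of the endpoints. Call a path $\omega=(S_0,\dots,S_t)$ *simple* if its layers are pairwise disjoint. All but a fraction $N^{-c}$ of the $M^{t-1}$ paths are simple.

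For a simple path, let $E_\omega$ be the set of the $tk^2$ entries between consecutive layers, let $J(E_\omega)$ be their sum, and put
$$\Lambda_\omega=\exp\big(\theta J(E_\omega)-\theta^2|E_\omega|/2\big).$$
For two simple paths, let $r=r(\omega,\omega')$ be the number of lines outside $S_0\cup S_t$ that they share. Let $G_\omega$ be the event that

- no line of $S_{s+1}$ is hot for $S_s$, for $0\le s<t$, and
- $J(E_\omega\cap E_{\omega'})\le\theta|E_\omega\cap E_{\omega'}|+\varepsilon r\sqrt\ell$ for every simple $\omega'$.

This event depends only on the entries in $E_\omega$. Let $Y$ be the average of $\Lambda_\omega\mathbf 1_{G_\omega}$ over simple paths. On the event of Proposition 1(b),
$$M\,Q^t(S_0,S_t)\ge(1-N^{-c})\,Y.\tag{S4}$$

Under the tilted law $\Lambda_\omega\,d\mathbb P$, the entries of $E_\omega$ are independent $\mathcal N(\theta,1)$. The first condition then fails with probability at most $tkN^{-(u-b)^2/2}$.

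For the second condition, the set $E_\omega\cap E_{\omega'}$ is determined by the $r$ shared lines and their layers in $\omega'$. So there are at most $(kt^2)^r$ such sets. Each has at most $2kr$ entries, and violates the condition with probability at most $N^{-\varepsilon^2r/4}$. Summing over $r\ge1$ gives $\mathbb EY\ge1-N^{-c}$.

For the second moment, let $y_sk$ be the number of shared lines in layer $s$ of $\omega$, so $y_0=y_t=1$. Since $0\le y_s\le1$,
$$y_sy_{s+1}\le\frac s{t-1}\,y_s+\Big(1-\frac s{t-1}\Big)y_{s+1}\qquad(0\le s<t).$$
Summing over $s$,
$$|E_\omega\cap E_{\omega'}|\le k^2\sum_{s=0}^{t-1}y_sy_{s+1}\le\frac t{t-1}\,kr .$$
Integrate out the entries of $E_{\omega'}\setminus E_\omega$, and then use $G_\omega$. This gives
$$\mathbb E[\Lambda_\omega\mathbf 1_{G_\omega}\Lambda_{\omega'}]\le\exp\big(\theta^2|E_\omega\cap E_{\omega'}|/2+\theta\varepsilon r\sqrt\ell\big)\le N^{(1-\delta)r}.$$
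A uniform simple $\omega'$ contains $r$ specified lines outside $S_0\cup S_t$ with probability at most $(tk/(N-2k))^r$. Therefore
$$\mathbb EY^2\le1+\sum_{r\ge1}\Big(\frac{t^2k^2N^{1-\delta}}{N-2k}\Big)^r\le1+N^{-c}.$$
Hence $\mathbb E|Y-1|\le N^{-c}$. Averaging (S4) over $S_t$ completes the step.

*Step 2: w.h.p. $D(S_0)\le N^{-c}$ for all $S_0$.* For a family $\mathcal A$ of $k$-sets, the function $f(J)=Q^t(S_0,\mathcal A)$ is locally Lipschitz. Consider an entry $e$ where lines $i$ and $v$ cross, with $i$ on the side of $S$. Almost everywhere,
$$|\partial_e\log Q(S,S')|\le\theta\,\mathbf 1\{i\in S\}\big(\mathbf 1\{v\in S'\}+kq_S(v)\big).$$
By the product rule,
$$|\partial_ef|\le2k\theta\sum_{s<t}\sum_SQ^s(S_0,S)\,\mathbf 1\{i\in S\}\,q_S(v),$$
where in each term $i$ is the line of $e$ on the side of $S$ and $v$ is the other line. Thus
$$\max_e|\partial_ef|\le2k\theta tN^{-\gamma},\qquad\sum_e|\partial_ef|\le2k^2\theta t,$$
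and so $\|\nabla f\|^2\le N^{-\gamma+o(1)}$.

It follows that $D(S_0)=\max_{\mathcal A}\big(|\mathcal A|/M-Q^t(S_0,\mathcal A)\big)$ is $N^{-\gamma/2+o(1)}$-Lipschitz. It exceeds its mean by $N^{-\gamma/4}$ with probability at most $\exp(-N^{\gamma/2-o(1)})$. A union bound over the $2M$ starts completes the step.

*Step 3: from $Q$ to $P$.* If $S$ is quiet, then $Z(S)\le W(S)^k/k!$, so $P(S,\cdot)\ge Q(S,\cdot)$. By (S3), $Q(S,\cdot)$ then gives mass at most $N^{-c}$ to sets that are not quiet.

Hence, for quiet $S_0$, the law $P^t(S_0,\cdot)$ dominates $Q^t(S_0,\cdot)$ after removal of mass at most $tN^{-c}$. Its distance from the uniform law is at most $D(S_0)+tN^{-c}$.

*Step 4: the marginals of $\pi$.* On the event of Proposition 1(b), every $k$-set $S$ satisfies
$$Z(S)\ge\big(1-O(k^2N^{-\gamma})\big)\frac{W^\circ(S)^k}{k!}\ge(1-N^{-c})\,MN^{kb^2/2}=(1-N^{-c})\frac{\mathbb EZ}{M}.$$
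So $Z/\mathbb EZ$ has mean one, and is at least $1-N^{-c}$ outside an event of probability $e^{-N^c}$. Markov's inequality gives $Z/\mathbb EZ\le1+N^{-c/2}$ w.h.p. The marginal $Z(S)/Z$ is then at least $(1-O(N^{-c/2}))/M$ for every $S$. ∎

**Proof of Theorem 2(i).** A deterministic $S_0$ fails to be quiet with probability at most $N^{1-u^2/2}$. Proposition 3 therefore covers $t>2/(2-b^2)$.

Now let $t(1-b^2/2)<1$, and choose $\varepsilon$ so small that $t(1-b^2/2+b\varepsilon)<1$. With probability $1-N^{-c}$, each of the first $t$ steps is as in (S3). Such a step has
$$P(S,S')\ge\frac{k!\,N^{kb(b-\varepsilon)}}{W(S)^k}\ge N^{-k(1-b^2/2+b\varepsilon)}.$$
There are at most $N^{tk(1-b^2/2+b\varepsilon)}=o(M)$ paths from $S_0$ made of such steps. Their endpoints have $\pi$-mass $o(1)$ by Proposition 3. ∎

## S3. Decay of the hot lines

In this section and the next, $b<2-\sqrt2$ and $\varepsilon=(u-2)/3\in(0,1/3)$.

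**Proposition 4.** In the setting of Proposition 2, conditionally on $H$, the following hold with probability at least $1-N^{-c}$.

(a) Every $i\in X(S')$ satisfies $h_i(H)\ge2\sqrt x+\varepsilon$.

(b) Every $i$ with $h_i(H)>\frac12+x+\varepsilon$ satisfies $h_i(S')\ge h_i(H)-\varepsilon$.

(c) $|X(S')|/k\le x^2/(x+\nu)$, where $\nu=\varepsilon^2/4$.

*Proof.* Let $B=\{i:h_i(H)>\frac12+x+\varepsilon\}$. Since $\frac12+x\ge\sqrt{2x}$, inequality (S1) gives $|B|=O(k)$.

Apply (S2) with $\rho=\pm\varepsilon$ and with $\rho=2$, and take union bounds. With probability $1-N^{-c}$,
$$|h_i(F)-b(1-x)\mathbf 1\{i\in S\}|\le\varepsilon\qquad\text{for all }i\in S\cup B,$$
$$h_i(F)\le\tfrac32-x+\varepsilon\qquad\text{for all }i\notin S .$$
The first line gives (b). A line outside $S\cup B$ has $h_i(S')\le2+2\varepsilon<u$, so it is not hot. Since $b<1$, a hot line in $S\cup B$ has
$$h_i(H)>u-\varepsilon-b(1-x)\ge1+x+2\varepsilon\ge2\sqrt x+\varepsilon .$$
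This proves (a).

If $x=0$, then (a) forces $X(S')=\emptyset$. Otherwise (S1), with $y=|X(S')|/k$, gives $y(4x+\varepsilon^2)\le(2+o(1))\,x(x+y)$. Solving for $y$ gives (c). ∎

**Proof of Theorem 1(i) for thermal $\mathcal{LAS}$.**

*Upper bound —* Start from any $S_0$, and put $x_t=|S_t\cap X(S_{t-1})|/k$ and $r_t=\nu/x_t$. Then $r_1\ge\nu$. By Proposition 4(c), with probability $1-N^{-c}$,
$$r_{t+1}\ge r_t+r_t^2$$
throughout the first $O(\log\log k)$ steps.

After $O(1)$ steps we have $r_t\ge e$, and from then on $\log r_t$ at least doubles at each step. So $x_t<1/k$ at some deterministic time $t=\log_2\log k+O(1)$. At that time $x_t=0$, and $S_t$ is quiet by Proposition 4(c). Proposition 3 shows that two more steps suffice.

*Lower bound —* We construct a cascade. Put
$$K_0=(\tau+3)^2,\qquad s_0=k,\qquad s_{t+1}=\lfloor s_t^2/(K_0k)\rfloor,$$
and let $T$ be the last index with $s_T\ge1$. The numbers $z_t=s_t/(2K_0k)$ satisfy $z_t^2\le z_{t+1}\le2z_t^2$ for $t<T$. Also $z_0=1/(2K_0)$ and $1/(2K_0k)\le z_T<k^{-1/2}$. Hence $T=\log_2\log k+O(1)$.

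Fix disjoint sets $V_0,\dots,V_T$ of $\lfloor N/(T+1)\rfloor$ lines, on alternating sides, and a set $C_T\subset V_T$ of size $s_T$. For $t=T-1,\dots,0$, let $C_t$ consist of the $s_t$ lines $v\in V_t$ with the largest $J(v,C_{t+1})$. Each stage uses entries not examined before.

We claim that w.h.p., for all $t<T$,
$$h_j(C_t)\ge\tau+2\quad(j\in C_{t+1}),\qquad h_i(C_t)\le2\sqrt{s_t/k}\quad(i\notin C_{t+1}).\tag{S5}$$

Each $v\in V_t$ has $J(v,C_{t+1})\ge\sqrt{s_{t+1}L}$ independently with probability $N^{-1/2-o(1)}$. So w.h.p. all $v\in C_t$ do, for all $t<T$. Given these sums, $J(j,C_t)$ for $j\in C_{t+1}$ is Gaussian with variance at most $k$ and mean at least
$$s_t\sqrt{L/s_{t+1}}\ge(\tau+3)\sqrt\ell .$$
The first bound in (S5) thus fails with probability at most $N^{-1/2}$ for each $j$.

For $i\notin C_{t+1}$, the entries between $i$ and $C_t$ were not examined in choosing $C_t$. The second bound thus fails with probability at most $N^{-2}$ for each $i$. Union bounds prove the claim.

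Start the chain from $S_0=C_0$. We show by induction that, with probability $1-N^{-c}$, for all $t<T$,
$$X(S_t)=C_{t+1},\qquad h_j(S_t)\ge\tau+1\quad(j\in C_{t+1}).\tag{S6}$$
For $t=0$ this follows from (S5), since $u>2$.

Assume (S6) at time $t$, and let $j\in C_{t+1}$. Any $k$-set that omits $j$ contains a line that is not hot. Exchanging that line for $j$ shows that
$$\mathbf P(j\notin S_{t+1}\mid S_t)\le W^\circ(S_t)\,N^{-b(\tau+1)}\le2N^{-b}.$$
So with probability $1-N^{-c}$ the hot part of $S_{t+1}$ is $H=C_{t+1}$. If $t+1<T$, Proposition 4(a,b) and (S5) then give (S6) at time $t+1$.

Thus $C_T\subset S_T$ with probability $1-N^{-c}$. Under $\pi$ this event has probability at most $k/N+N^{-c}$, by Proposition 3. Hence $d_T(C_0)\ge1-N^{-c}$. ∎

## S4. Glauber dynamics

We use the following result of [14, Theorem 1.1]. If a law on $k$-subsets has a strongly log-concave generating polynomial, then the walk that deletes a uniform element and redraws it from the conditional law has spectral gap at least $1/k$.

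This applies to laws proportional to $\prod_{v\in S}p_v$ with $p_v>0$. Their generating polynomials are rescaled elementary symmetric polynomials, which are real stable and hence strongly log-concave. Both conditional laws of $\pi$ have this form.

**Proof of Theorem 1(i) for Glauber dynamics.** By the result just stated, the Dirichlet form satisfies
$$\mathcal E(f)\ge\frac1{2k}\Big(\pi\big[\mathrm{Var}_\pi(f\mid I)\big]+\pi\big[\mathrm{Var}_\pi(f\mid I')\big]\Big).\tag{S7}$$

Let $R$ be the largest correlation under $\pi$ between a function of $I$ and a function of $I'$. Then $R^2$ is the second eigenvalue of $P^2$ on row sets. So $R^t\le2\max_{S_0}d_t(S_0)$ for even $t$ [15, Sec. 12.2]. Section S3 gives $R^t\le2N^{-c}$ for some even $t=O(\log\log k)=o(L)$. Hence $R\to0$.

Let $f$ have mean zero and norm one in $L^2(\pi)$. Let $g$ and $g'$ be its conditional expectations given $I$ and given $I'$, and put $s=\|g\|^2+\|g'\|^2$. Then
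$$s=\langle f,g+g'\rangle\le\|g+g'\|\le\sqrt{(1+R)s},$$
so $s\le1+R$. The bracket in (S7) equals $2-s$. The gap is therefore at least $(1-R)/(2k)$.

For the converse, let $f$ count the selected rows among the first $\lfloor N/2\rfloor$. Proposition 3 gives $\mathrm{Var}_\pi f=(1/4+o(1))k$. A row is redrawn with probability $1/2$, and the conditional variance of $f$ in such a step is at most $1/4$. So $\mathcal E(f)\le1/8$, and $t_{\rm rel}=(2+o(1))k$.

Finally, $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min\pi)\rceil$ [15, Sec. 12.2], and $\log(1/\min\pi)=O(\ell)$ by Proposition 1(a). ∎

## S5. Traps

Now let $b>0$ be arbitrary. For two submatrices, $x$ and $y$ denote the fractions of rows and of columns that they share. Their rescaled averages have variance $1/\ell$ and covariance $xy/\ell$.

The next proposition restates the ground state of [3] and the free energy found in [2]. We include a short proof, which combines a second moment with concentration as in [16].

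**Proposition 5.** W.h.p. $\max_\sigma a(\sigma)=2+o(1)$. If $b\le2$, then w.h.p. $\log Z=(2+b^2/2+o(1))\ell$.

*Proof.* The upper bounds are first moment bounds. Let $n$ count the $\sigma$ with $a(\sigma)\ge2$, so that $\mathbb En=e^{-o(\ell)}$. Pairs with overlaps $x,y$ contribute to $\mathbb En^2$ at most
$$4^k\exp\Big(\ell\Big[4-x-y-\frac4{1+xy}\Big]\Big)\le4^k,$$
because $4xy/(1+xy)\le2\sqrt{xy}\le x+y$. Thus $\mathbb P(n\ge1)\ge e^{-o(\ell)}$. The maximum of $a$ is $\ell^{-1/2}$-Lipschitz, so it is at least $2-o(1)$ in mean and w.h.p.

Let $\varphi(b)=\mathbb E\log Z/\ell$. Then $\varphi(2)\ge4-o(1)$. Gaussian integration by parts gives $\varphi'(b)\le b$, since all covariances are nonnegative. Hence $\varphi(b)\ge2+b^2/2-o(1)$ for $b\le2$. Finally, $\log Z$ is $b\sqrt\ell$-Lipschitz. ∎

We now bound the barrier around a submatrix by conditioning on its entries. This is the planting method of [17], and a similar argument near the ground state appears in [9].

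Let $\beta=\min(b,2)$ and $\alpha\in\{\beta,2\}$, and suppose that
$$\kappa=\alpha\beta-\beta^2/2>1.$$
Fix $\eta\in(0,1-1/\kappa]$ and $\delta\in(0,1)$. In terms of the overlaps $x,y$ of $\sigma'$ with $\sigma$, put
$$g=(x-1/\kappa)(y-1/\kappa),\qquad g_0=(1-1/\kappa)(1-1/\kappa-\eta)\ge0 .$$
Define the *basin* and the *gate* of $\sigma$ by
$$\mathcal B_\sigma=\{\sigma':x,y>1/\kappa,\ g>g_0\},\qquad\mathcal G_\sigma=\{\sigma':g\le g_0\}.$$
The basin contains $\sigma$, and its members have $x,y>1-\eta$. A move that changes only rows or only columns can leave the basin only by entering the gate.

Call $\sigma$ *good* if

1. $|a(\sigma)-\alpha|\le\delta$;
2. every block $A\times B$ inside $\sigma$ satisfies $\big|J(A,B)/(k\sqrt\ell)-a(\sigma)|A||B|/k^2\big|\le\delta$;
3. $\sum_{\sigma'\in\mathcal G_\sigma}e^{\beta\ell a(\sigma')}\le\exp\big([\alpha\beta-(\kappa-1)\eta+6\delta]\ell\big)$.

**Proposition 6.** W.h.p. the following hold.

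(a) If $\alpha=2$, every $\sigma$ with $a(\sigma)\ge2-\delta^2/7$ is good.

(b) If $\alpha=\beta$, the good submatrices have $\pi$-mass $1-o(1)$.

(c) Started from any good $\sigma$, either chain leaves $\mathcal B_\sigma$ within $t$ steps with probability at most $t\exp(-[(\kappa-1)\eta-C\delta]\ell)$, where $C$ depends only on $b$.

In (c), thermal $\mathcal{LAS}$ is viewed as a chain on submatrices that resamples one side at each step.

*Proof.* Condition on a value of $a(\sigma)$ that satisfies condition 1. Each difference in condition 2 is a centered Gaussian of variance at most $1/\ell$. So condition 2 fails with probability at most $2\cdot4^ke^{-\delta^2\ell/2}$.

Now condition on all entries of $\sigma$, and assume conditions 1 and 2. The $\sigma'$ with overlaps $x,y$ have expected total weight $\sum e^{\beta\ell a(\sigma')}$ at most $4^ke^{(\Phi+4\delta)\ell}$, where
$$\Phi=2-x-y+\alpha\beta xy+\frac{\beta^2}2(1-xy)=\alpha\beta-\kappa\big[(1-1/\kappa)^2-g\big].$$
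On the gate, $\Phi\le\alpha\beta-(\kappa-1)\eta$. Sum over the $(k+1)^2$ possible overlaps and apply Markov's inequality. Condition 3 then fails with probability at most $e^{-\delta\ell}$. Altogether,
$$\mathbb P\big(\sigma\text{ is not good}\mid a(\sigma)\big)\le e^{-\delta^2\ell/3}\qquad\text{when }|a(\sigma)-\alpha|\le\delta.\tag{S8}$$

(a) Put $\varepsilon=\delta^2/7$. By (S8), the expected number of $\sigma$ that have $|a(\sigma)-2|\le\varepsilon$ and are not good is at most $e^{(2\varepsilon-\delta^2/3)\ell}\to0$. By Proposition 5, w.h.p. no $\sigma$ has $a(\sigma)>2+\varepsilon$.

(b) First let $b\le2$. Tilting by $e^{b\ell a(\sigma)}$ makes $a(\sigma)$ an $\mathcal N(b,1/\ell)$ variable, and leaves the law of $J$ given $a(\sigma)$ unchanged. By (S8), the expected weight of the submatrices that are not good is at most $3e^{-\delta^2\ell/3}\,\mathbb EZ$. Proposition 5 gives $Z\ge e^{-o(\ell)}\,\mathbb EZ$ w.h.p., and the claim follows.

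Now let $b>2$. By Proposition 5,
$$\pi(a<2-\varepsilon)\le\frac{e^{(b-2)(2-\varepsilon)\ell}\,e^{(4+o(1))\ell}}{e^{(2b-o(1))\ell}}\to0,$$
and (a) applies.

(c) For $b\le2$, conditions 1 and 3 give
$$\pi(\mathcal G_\sigma)/\pi(\sigma)\le\exp\big(-[(\kappa-1)\eta-8\delta]\ell\big).$$
For $b>2$ the same bound holds with an extra factor $e^{2(b-2)\delta\ell}$, because w.h.p. $a(\sigma')-a(\sigma)\le2\delta$ for all $\sigma'$ and all good $\sigma$.

Every step of either chain preserves $\pi$. At any given time, the chain started from $\sigma$ is therefore in $\mathcal G_\sigma$ with probability at most $\pi(\mathcal G_\sigma)/\pi(\sigma)$. Sum over the times. ∎

**Proof of Theorem 1(ii).** Take $\alpha=2$, so that $\kappa=2-(2-\beta)^2/2\in(1,2]$. Take $\eta=1-1/\kappa$, so that $(\kappa-1)\eta=\Gamma$.

Apply Proposition 5 to two disjoint diagonal blocks of $J$ of side $\lfloor N/2\rfloor$. By Proposition 6(a), w.h.p. there are two good submatrices with disjoint row sets. Their basins are disjoint, because $1/\kappa\ge1/2$. One of the basins thus has $\pi$-mass at most $1/2$.

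By Proposition 6(c), a chain started at its center stays in this basin for $e^{(\Gamma-(C+1)\delta)\ell}$ steps with probability $1-o(1)$. For thermal $\mathcal{LAS}$, this means that $S_0$ is the row set of the center. Since $\delta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 2(ii).** Take $\alpha=\beta>\sqrt2$, so that $\kappa=\beta^2/2>1$. We may assume $\eta\le1-1/\kappa$. The claim for the equilibrium start follows from Proposition 6(b,c) with $\delta$ small.

For the fixed start we count the lines that the chain examines, in the spirit of [18]. Choose $\zeta\in(0,1/2)$ with $\beta(1-\zeta)>\sqrt2+\zeta$. Put $s=\lceil\zeta k\rceil$ and $T=\lfloor N^{\zeta^2}\rfloor$. We work under the joint law of $J$ and the chain.

List the lines of $S_0,\dots,S_{T+1}$ as $v_1,v_2,\dots$ in order of first visit, breaking ties by index. There are at most $n_0=k(T+2)$ of them. Reveal all entries of a line when it is first visited. The choice of each new line depends only on entries already revealed and on independent randomness.

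For $n\le n_0$ and any line $w$, set $\xi_{n,w}=J(v_n,w)$ if $v_n$ exists, $w$ is on the opposite side, and $w$ was not visited before $v_n$. Otherwise let $\xi_{n,w}$ be an independent auxiliary standard Gaussian. Each of these entries of $J$ is unrevealed when $v_n$ is chosen, so the array $(\xi_{n,w})$ is i.i.d. standard Gaussian.

With probability $1-o(1)$, every set $\mathcal N$ of at most $k$ indices and every set $B$ of $s$ lines satisfy
$$\sum_{n\in\mathcal N,\,w\in B}\xi_{n,w}\le(\sqrt2+\zeta)\,s\sqrt\ell .\tag{S9}$$
Indeed, the union bound is
$$(n_0+1)^k(2N)^se^{-(\sqrt2+\zeta)^2sL/2}\le e^{(1-\sqrt2+o(1))\zeta^2\ell}.$$

Order the $2k$ lines of $\sigma=(S_T,S_{T+1})$ by first visit. Among the last $2s$, some $s$ lie on the same side; call this set $B$. Let $A$ consist of the lines of $\sigma$ on the other side that are not among the last $2s$. Then $|A|\ge k-s$, and every line of $A$ was visited before every line of $B$. By (S9),
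$$J(A,B)/(k\sqrt\ell)\le(\sqrt2+\zeta)\zeta+o(1).$$

For a good $\sigma$, conditions 1 and 2 make the same quantity at least $\zeta(1-\zeta)(\beta-\delta)-\delta-o(1)$. For small $\delta$ the two bounds are incompatible.

So $\sigma$ is good with joint probability $o(1)$, and by Markov's inequality the same holds w.h.p. conditionally on $J$. The good submatrices have $\pi$-mass $1-o(1)$ by Proposition 6(b). Hence $d_T(S_0)\to1$ in probability. ∎
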